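# Intervention in a Fluid Model of Algorithmic Pricing: Subcriticality and Logarithmic Rollout Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** A platform that steers demand away from collusive sellers can destabilize the algorithms those sellers use. Xie, Caldentey and Haugh (2026) study this effect for two memoryless Q-learners in a Prisoner's Dilemma. They locate a Hopf threshold, find numerically that it is subcritical, and derive an approximate speed limit under which reaching a target at distance $\mu$ below the threshold takes time of order $1/\mu$. We work in their fluid model, under their assumption of a unique interior fixed point, with update rates proportional to a power $\theta\in(0,1]$ of the action probabilities. First, we compute the first Lyapunov coefficient in closed form and prove that the bifurcation is subcritical in every such Prisoner's Dilemma. This can fail at $\theta=2$. Second, we bound from both sides the initial asymmetry between sellers that a nondecreasing intervention path can tolerate in the full nonlinear system. Third, for compact connected sets of initial states in the pre-intervention basin that include symmetric and asymmetric states, the shortest safe rollout has length of order $\log(1/\mu)$, and a constant-speed ramp attains this order. When the antisymmetric mode is underdamped, as in the original benchmark, we determine the shortest nondecreasing rollout up to a bounded additive error.

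## 1. Introduction

Online platforms can discourage high prices by giving more exposure to sellers who undercut. When prices are set by learning algorithms, such a policy changes both the outcome the algorithms are learning and their ability to learn it. The platform therefore needs to know what happens when learning loses stability, and how long a safe rollout must take.

Xie, Caldentey and Haugh (2026), henceforth XCH, give a tractable model of this problem. Their main theorem shows that the interior fixed point is stable when an explicit margin $\Psi$ is negative and unstable when it is positive. It leaves the case $\Psi=0$ open. Their policy conclusions depend on that case, because they require the Hopf bifurcation there to be subcritical, which XCH check on randomly sampled payoffs. Assuming subcriticality, and truncating the normal form, they obtain a sufficient speed limit. Paths that obey it need time of order $1/\mu$ to come within $\mu$ of the threshold.

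We settle the boundary case and replace the speed limit by a sharp one. Our results concern the deterministic fluid model under XCH's interiority assumption. The two theorems assume $0<\theta\le1$, the range of XCH's threshold-crossing result, which includes standard asynchronous Q-learning ($\theta=1$).

1. **Subcriticality is a theorem.** The first Lyapunov coefficient is positive for all admissible payoffs and learning parameters (Theorem 1). At and above the threshold, learning converges only if the sellers start with identical Q-values. Some restriction on $\theta$ is needed, since we exhibit a supercritical Prisoner's Dilemma with $\theta=2$.
2. **Safety is governed by accumulated damping.** For nondecreasing paths with stable targets, Theorem 2 gives a sufficient and a necessary condition for convergence in the full nonlinear system. Both use an explicit integral along the path, and they match up to a constant factor in the underdamped case.
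3. **Safe rollout takes logarithmic time.** For a fixed compact connected set of initial states in the pre-intervention basin, containing symmetric and asymmetric states, time of order $\log(1/\mu)$ is necessary and sufficient (Corollary 1). In the underdamped case we find the exact constant, both for the best nondecreasing path and for linear ramps.

The gain from $1/\mu$ to $\log(1/\mu)$ has a simple source. XCH's limit protects a trajectory that stays at a fixed fraction of the shrinking basin radius. Actual trajectories lose their asymmetry exponentially fast early in the rollout, while the radius at the target is only polynomially small in $\mu$.

Section 2 reviews related work, Section 3 states the model, and Section 4 outlines the argument. Section 5 treats constant intervention levels, Section 6 treats rollouts, and Section 7 concludes. All proofs are in the appendix.

## 2. Related Literature

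Calvano et al. (2020) show by simulation that Q-learners can sustain high prices, and Johnson et al. (2023) study demand steering as a remedy. Banchio and Mantegazza (2022) introduce the fluid analysis of reinforcers and trace cooperation to unequal update rates. Geng et al. (2026) give stability conditions for greedy profiles under $\epsilon$-greedy learning. Goll et al. (2025) study frequency-weighted Q-learning with a Boltzmann policy and report a supercritical Neimark–Sacker bifurcation, so the direction of the bifurcation cannot be taken for granted in this class of models. The closest work is XCH. The model, the fixed point, the linear stability criterion and the splitting into symmetric and antisymmetric modes are theirs.

Our rollout analysis belongs to the study of rate-induced tipping (Ashwin et al. 2017). Accumulated damping is the central quantity in the theory of delayed Hopf bifurcation (Neishtadt 1987, Baer et al. 1989). The integral in Theorem 2 comes from the explicit solution of a scalar Bernoulli equation, a standard tool in nonautonomous bifurcation theory (Langa et al. 2002, Rasmussen 2007). We show that this integral controls the four-dimensional, piecewise-smooth learning system, uniformly over monotone paths that may jump and need not be slow. We also use standard normal-form methods (Kuznetsov 2004) and a connectedness argument of shooting type.

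## 3. Model Setup

### 3.1. Payoffs and Learning

Two firms choose between cooperation $C$ and defection $D$, with payoffs $T>R>P>S>0$. An intervention level $\delta\in[0,S]$ replaces $T$ by $T+\delta$ and $S$ by $S-\delta$. Firm $i$ holds values $Q^i=(Q^i_C,Q^i_D)$ and cooperates with probability
$$x_i=\min\{1-\epsilon,\max\{\epsilon,\tfrac12+\tau(Q_C^i-Q_D^i)\}\},$$
where $\tau>0$ and $0<\epsilon<1/2$. For $j\ne i$, the fluid dynamics are
$$
\begin{aligned}
\dot Q_C^i&=\alpha x_i^\theta\big[x_jR+(1-x_j)(S-\delta)+\gamma\max\{Q^i_C,Q^i_D\}-Q_C^i\big],\\
\dot Q_D^i&=\alpha(1-x_i)^\theta\big[x_j(T+\delta)+(1-x_j)P+\gamma\max\{Q^i_C,Q^i_D\}-Q_D^i\big],
\end{aligned}\tag{1}
$$
with $\alpha>0$, $\theta>0$ and $0\le\gamma<1$. Put $\beta=1-\gamma$.

Fix a cube $\mathcal K=\{\|\mathbf Q\|_\infty\le R_0\}$ with $R_0>(T+S)/\beta$, as large as desired. The vector field is Lipschitz on $\mathcal K$ and points inward on its faces, so $\mathcal K$ is forward invariant under every intervention path.

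Write $\bar Q=(Q^1+Q^2)/2$ for the mean and $v=(Q^1-Q^2)/2$ for the *asymmetry*. A state is *symmetric* if $v=0$. By uniqueness of solutions, a trajectory is symmetric either always or never.

### 3.2. The Fixed Point and Its Stability Margin

Define
$$n=1+\tau(R-T-S+P),\qquad a=a(\delta)=\frac{1-2\tau(P-S+\delta)}{2(2-n)}.$$

**Assumption 1.** $0<n<2$ and $a(\delta)>\epsilon$.

This is XCH's Assumption 1 at level $\delta$. Under it, (1) has exactly one fixed point $\mathbf Q^*(\delta)$. That point is symmetric and has $x_1=x_2=a<1/2$ (XCH, Proposition 3), and the vector field is smooth near it. Let
$$p=a^\theta,\qquad q=(1-a)^\theta,\qquad w=\tau(T-P+\delta),\qquad r=\tau(R-S+\delta)=w+n-1.$$
In the coordinates $(\bar Q,v)$ the Jacobian is block diagonal, with blocks $H_+$ and $H_-$ satisfying
$$
\begin{aligned}
\operatorname{tr}H_+&=-\alpha[(2-n)p+\beta q+w(q-p)],&\det H_+&=\alpha^2\beta(2-n)pq,\\
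\operatorname{tr}H_-&=\alpha\Psi(\delta),&\det H_-&=\alpha^2\beta npq,
\end{aligned}
$$
where
$$\Psi(\delta)=w(q-p)-np-\beta q .$$
Thus $H_+$ is always stable. The fixed point is asymptotically stable if $\Psi<0$ and unstable if $\Psi>0$ (XCH, Theorem 1). For $0<\theta\le1$ one has $\Psi'>0$ (XCH, proof of Proposition 4).

## 4. Roadmap of Analysis and Main Results

Lemma 1 shows that symmetric trajectories always converge, so every failure of convergence involves $v$. Proposition 1 computes the cubic term that governs $v$ at the threshold, and Theorem 1 determines its sign from the payoff ordering. Theorem 2 combines the global control of $\bar Q$ with this local control of $v$ along a moving intervention path. Corollary 1 converts the result into rollout times.

## 5. Stability and Bifurcation at a Constant Intervention Level

### 5.1. The Symmetric Plane

**Lemma 1 (Global convergence under symmetry).** *Let $\theta>0$ and let Assumption 1 hold. Every symmetric trajectory of (1) converges to $\mathbf Q^*(\delta)$.*

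### 5.2. The First Lyapunov Coefficient

Introduce
$$\kappa=\frac a{1-a},\qquad\rho=\kappa^\theta,\qquad y=\frac\rho\beta,\qquad u=ny,\qquad\eta=\frac{\theta+1}{2\theta},$$
$$K=1-\kappa^2,\qquad g=(1+\kappa)(1+\kappa\rho),\qquad A=4(1+y),\qquad b=5u-2y,\qquad\Omega=A^2+\frac{b^2}u,$$
and
$$
\begin{aligned}
E_1&=(1+\kappa)\rho+u\,[6-2\rho+\kappa\rho+\kappa^2(2-5\rho)]-4\kappa y\,[1+\kappa\rho+(1+\kappa)u],\\
E_2&=4-3\rho-\kappa^2\rho+4\kappa^2(1-\rho)y-2Ku .
\end{aligned}
$$

**Proposition 1 (Closed form).** *Let $\theta>0$, let Assumption 1 hold, and suppose $\Psi(\delta)=0$. The first Lyapunov coefficient at $\mathbf Q^*(\delta)$ is a positive multiple of*
$$
\Lambda=\eta(1-\rho)K(\rho+3u)+g(\rho+u)\left[\frac{2n}{2-n}-\frac{3(A+b)}\Omega\right]-(1-\rho)\frac{AE_1-bE_2}{\Omega}.\tag{2}
$$

### 5.3. Stability at and Beyond the Threshold

**Theorem 1 (Subcriticality).** *Let $0<\theta\le1$ and let Assumption 1 hold at $\delta$.*

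*(a) If $\Psi(\delta)=0$, then $\Lambda>0$. The Hopf bifurcation is therefore nondegenerate and subcritical.*

*(b) If $\Psi(\delta)\ge0$, then $\mathbf Q^*(\delta)$ is unstable, and a trajectory of (1) converges if and only if its initial state is symmetric.*

For $0<\theta\le1$, then, the fixed point is stable exactly when $\Psi<0$. The subcriticality hypothesis in XCH's Propositions 6 and 7 holds automatically in this range. It does not hold for all $\theta$.

**Example 1 (A supercritical Prisoner's Dilemma).** Take $(T,R,P,S)=(465,100,15,10)$, $\tau=1/400$, $\gamma=0$, $\theta=2$, $\epsilon<1/4$ and $\delta=5$. Then $n=1/10$, $a=1/4$ and $w=91/80$, so Assumption 1 holds and $\Psi=0$. The crossing is transversal because $\Psi/q=w(1-\rho)-n\rho-\beta$ has positive derivative in $\delta$. Here $\kappa=1/3$, $\rho=y=1/9$, $u=1/90$ and $\eta=3/4$. To four decimals, the three terms of (2) are $0.0856$, $-0.0797$ and $-0.0349$. Hence $\Lambda<0$, and the bifurcation is supercritical.

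## 6. Speed of Intervention

Throughout this section $0<\theta\le1$, and $\delta_c\in(0,S]$ satisfies Assumption 1 and $\Psi(\delta_c)=0$. Assumption 1 then holds on all of $[0,\delta_c]$. The *damping rate*
$$\lambda(\delta)=-\alpha\Psi(\delta)/2$$
is strictly decreasing and has a simple zero at $\delta_c$. We call the model *underdamped* if $\Psi^2<4\beta npq$ on $[0,\delta_c]$, that is, if $H_-$ has nonreal eigenvalues there.

A *schedule* with target $\delta^*<\delta_c$ and horizon $\mathcal T$ is a nondecreasing, piecewise $C^1$ path $\delta_t\in[0,\delta^*]$ with finitely many jumps and $\delta_t=\delta^*$ for $t\ge\mathcal T$. This covers sudden, staged and smooth rollouts.

### 6.1. A Two-Sided Safety Criterion

For a schedule and $k>0$, define
$$\mathcal D(t)=\int_0^t\lambda(\delta_s)\,ds,\qquad \mathcal I_k=\int_0^\infty e^{-2k\mathcal D(t)}\,dt .$$
For motivation, the scalar equation $\dot\sigma=-\lambda(\delta_t)\sigma+\ell\sigma^3$ with $\ell>0$ converges to zero exactly when $2\ell\sigma(0)^2\mathcal I_1<1$. The learning system obeys a criterion of the same form.

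**Theorem 2 (Tolerable asymmetry).** *There are constants $c_*,C_*>0$ and $0<k_1\le1\le k_2$, depending only on the model and on $\mathcal K$, such that the following hold for every schedule.*

*(a) Every trajectory starting in $\mathcal K$ with $|v(0)|^2\,\mathcal I_{k_1}\le c_*$ converges to $\mathbf Q^*(\delta^*)$.*

*(b) Suppose a connected subset of $\mathcal K$ contains a symmetric state and a state with $|v|^2\,\mathcal I_{k_2}\ge C_*$. Then it contains an initial state whose trajectory does not converge.*

*If the model is underdamped, one can take $k_1=k_2=1$.*

The constants do not depend on the target or the schedule, and the mean $\bar Q(0)$ need not be near equilibrium. A sudden jump to $\delta_c-\mu$ has $\mathcal I_k$ of order $1/\mu$, so for small $\mu$ it tolerates asymmetry of order exactly $\sqrt\mu$.

### 6.2. The Shortest Safe Rollout

Let $\mathcal K_0$ be a compact connected subset of the basin of $\mathbf Q^*(0)$ under $\delta=0$. Assume it contains both a symmetric and an asymmetric state. A small closed ball around $\mathbf Q^*(0)$ is an example. Call a path *safe* if every trajectory from $\mathcal K_0$ converges to $\mathbf Q^*(\delta^*)$.

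The *linear ramp* with horizon $\mathcal T$ is $\delta_t=\delta^*\min\{t/\mathcal T,1\}$. Put
$$\mu=\delta_c-\delta^*,\qquad \bar\lambda=\frac1{\delta_c}\int_0^{\delta_c}\lambda(\delta)\,d\delta .$$

**Corollary 1 (Logarithmic rollout time).** *There are $c,C>0$, depending on the model and on $\mathcal K_0$, such that the following hold for all sufficiently small $\mu>0$.*

*(a) Every linear ramp with $\mathcal T\ge C\log(1/\mu)$ is safe. No measurable path with values in $[0,S]$, monotone or not, is safe if it equals $\delta^*$ from time $c\log(1/\mu)$ on.*

*(b) If the model is underdamped, the infimum $\mathcal T^*$ of the horizons of safe schedules satisfies*
$$\left|\mathcal T^*-\frac{\log(1/\mu)}{2\lambda(0)}\right|\le C .$$
*Holding $\delta=0$ and then jumping to $\delta^*$ is optimal up to this error.*

*(c) If the model is underdamped, the linear ramp is safe for $\mathcal T\ge\frac{\log(1/\mu)}{2\bar\lambda}+C$ and unsafe for $\mathcal T\le\frac{\log(1/\mu)}{2\bar\lambda}-C$.*

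This does not contradict XCH's Corollary 1, whose lower bound applies only to paths that obey their sufficient condition. It shows that the platform need not slow down near the threshold. What matters is the damping it has accumulated before it gets there.

**Example 2 (The XCH benchmark).** Take $(T,R,P,S)=(3.1,2.1,2,1.8)$, $\gamma=0.6$, $\tau=0.5$, $\epsilon=0.01$ and $\theta=1$. Then
$$\Psi(\delta)=(\delta^2+1.9\delta-0.62)/2.8,\qquad\delta_c\approx0.284 .$$
On $[0,\delta_c]$ we have $\Psi^2<0.05$ and $4\beta npq>0.14$, so the model is underdamped. To leading order, the shortest safe schedule takes about $4.52\,\alpha^{-1}\log(1/\mu)$, and the shortest safe ramp about $8.66\,\alpha^{-1}\log(1/\mu)$. Paths obeying XCH's limit take at least about $1.13\,\alpha^{-1}\mu^{-1}$.

## 7. Conclusion

For $0<\theta\le1$ and under Assumption 1, the loss of stability identified by XCH is always subcritical. Near-threshold targets therefore require a delay, but only a logarithmic one.

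Three questions remain. We have not located the largest $\theta$ up to which subcriticality always holds; it lies between 1 and 2. We have not found the exact rollout constant outside the underdamped case. Finally, our model is deterministic. Sampling noise continually recreates asymmetry, so waiting before a jump may be less effective for the discrete algorithm than for its fluid limit.

## Appendix A: Proofs

### A.1. Proof of Lemma 1

Rescale time so that $\alpha=1$, and drop firm indices. On the half-plane $Q_C<Q_D$, set
$$Y=\tfrac12+\tau(Q_C-Q_D)-a,\qquad X=x-a=\max\{Y,\epsilon-a\},\qquad W=\tau\beta(Q_D-Q_D^*).$$
With $\hat p=x^\theta<\hat q=(1-x)^\theta$, system (1) becomes
$$\dot Y=\hat p\,[(n-1)X-Y]+(\hat q-\hat p)(W-wX),\qquad\dot W=-\beta\hat q\,(W-wX).$$
Define
$$\mathcal L=\frac{W^2}{2\beta}+w\int_0^Y\frac{\hat q\,X}{\hat q-\hat p}\,dY',$$
where the integrand is evaluated at $Y'$. Differentiating gives
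$$\dot{\mathcal L}=-\hat q\,(W-wX)^2-\frac{w\hat p\hat q}{\hat q-\hat p}\,X\,[Y-(n-1)X].$$
Since $XY\ge X^2$ and $n<2$, this is negative except at the fixed point.

The integral in $\mathcal L$ diverges as $Y\to-\infty$. It also diverges as $x\uparrow1/2$, where $\hat q-\hat p$ has a simple zero. So the sublevel sets of $\mathcal L$ are compact subsets of the open half-plane, and every trajectory entering that half-plane converges to the fixed point.

Suppose a trajectory stayed in $\{Q_C\ge Q_D\}$ forever. It is bounded, and this closed half-plane contains no fixed point. By the Poincaré–Bendixson theorem, the half-plane would contain a periodic orbit. That orbit would enclose a fixed point, which is impossible. ∎

### A.2. Proof of Proposition 1

*Step 1: scaling.* Measure time in units of $1/(\alpha\beta q)$. Put $L=1/(1-\rho)$ and
$$U^i=\frac{\theta\tau}a(Q^i_C-Q_C^*),\qquad V^i=\frac{\theta\tau}a(Q^i_D-Q_D^*),\qquad X^i=U^i-V^i,\qquad W^i=V^i/L.$$
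Then $x_i=a(1+X^i/\theta)$ and $1-x_i=(1-a)(1-\kappa X^i/\theta)$. The condition $\Psi=0$ reads
$$w=L(\beta+\rho n).\tag{3}$$
Hence $w/\beta=L(1+u)$ and $yr=L(\rho+u)-y$. Near the fixed point, (1) becomes
$$
\begin{aligned}
(1+X^i/\theta)^{-\theta}\,\dot U^i&=[L(\rho+u)-y]X^j-yX^i-\rho V^i,\\
(1-\kappa X^i/\theta)^{-\theta}\,\dot V^i&=L(1+u)X^j-V^i .
\end{aligned}
$$
Expanding the prefactors gives, up to terms of order four,
$$
\begin{aligned}
\dot X^i&=-(1+y)X^j-yX^i+W^i+F^i-G^i,\\
\dot W^i&=(1+u)X^j-W^i+(1-\rho)G^i,
\end{aligned}\tag{4}
$$
where
$$F^i=[X^i-\eta(X^i)^2]\dot U^i,\qquad G^i=-\kappa[X^i+\eta\kappa(X^i)^2]\dot V^i .$$

The antisymmetric linear part of (4) has eigenvalues $\pm s$, where $s=\mathrm i\sqrt u$. For the eigenvalue $s$, the right eigenvector is $(1,s-1)$ and the left eigenvector is $(1+s,1)$. Their product is $2s$.

Parametrize the center manifold by $z\in\mathbb C$ so that $\dot z=sz+c_1z|z|^2+\cdots$. The first Lyapunov coefficient is a positive multiple of $\operatorname{Re}c_1$ (Kuznetsov 2004, Chapters 3 and 5). Let the subscript $jk$ denote the coefficient of $z^j\bar z^k$ for firm 1. By symmetry, firm 2 has the same quadratic coefficients and the opposite linear and cubic ones. At first order,
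$$X_{10}=1,\qquad U_{10}=L(s-\rho),\qquad V_{10}=L(s-1).$$

*Step 2: quadratic terms.* The $z\bar z$ terms of (4) give
$$(1+2y)X_{11}-W_{11}=-2uL(1+\kappa),\qquad W_{11}-(1+u)X_{11}=2\kappa u.$$
Thus $X_{11}=-2L(1+\kappa\rho)\,n/(2-n)$. The $z^2$ terms give
$$
\begin{aligned}
(2s+1+2y)X_{20}-W_{20}&=sL[s-\rho+\kappa(s-1)],\\
(2s+1)W_{20}-(1+u)X_{20}&=\kappa s(1-s).
\end{aligned}
$$
The determinant of this system is $sD$, where $D=A+bs/u$ and $|D|^2=\Omega$. By Cramer's rule,
$$X_{20}=L\Pi_1/D,\qquad V_{20}=L^2(1-s)\Pi_2/D,$$
where
$$
\begin{aligned}
\Pi_1&=(s-\rho)(1+2s)+\kappa(s-1)(\rho+2s),\\
\Pi_2&=(1+s)(s-\rho)+\kappa[s^2-\rho+2(1-\rho)(s+y)].
\end{aligned}
$$

*Step 3: cubic terms.* Applying the left eigenvector to the $z^2\bar z$ terms gives $2sc_1=(1+s)F_{21}-(\rho+s)G_{21}$. Explicitly,
$$
\begin{aligned}
2c_1={}&(1+s)\big[X_{11}U_{10}-X_{20}\bar U_{10}+2U_{20}-\eta(2U_{10}-\bar U_{10})\big]\\
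&+\kappa(\rho+s)\big[X_{11}V_{10}-X_{20}\bar V_{10}+2V_{20}+\eta\kappa(2V_{10}-\bar V_{10})\big].
\end{aligned}
$$
The terms containing $\eta$ have real part $\eta LK(\rho+3u)$. Those containing $X_{11}$ have real part $L^2g(\rho+u)\,2n/(2-n)$. Since $U_{20}=X_{20}+V_{20}$, the remaining terms equal $L^2N/D$, with
$$N=(1+s)[(1+\kappa)(\rho+s)+2(1-\rho)]\Pi_1+2(1-s)[1+s+\kappa(\rho+s)]\Pi_2 .$$
Collecting powers of $\kappa$,
$$
\begin{aligned}
N={}&(1+s)(s-\rho)[4-\rho+(5-2\rho)s]\\
&+\kappa(1+s)\big\{3(s^2-\rho^2)+(1-s)[\rho^2-4\rho-3\rho s+4(1-\rho)y]\big\}\\
&+\kappa^2(\rho+s)(1-s)[-3\rho+(2-5\rho)s+4(1-\rho)y].
\end{aligned}
$$
Substituting $s^2=-u$ turns this into
$$N=-3g(\rho+u)(1+s)-(1-\rho)(E_1-sE_2).$$
Finally, $\operatorname{Re}(1/D)=A/\Omega$ and $\operatorname{Re}(s/D)=b/\Omega$. Therefore $2\operatorname{Re}c_1=L^2\Lambda$. ∎

### A.3. Proof of Theorem 1(a)

*Step 1: constraints.* Since $\theta\le1$ and $\beta\le1$, we have $0<\kappa\le\rho<1$, $\eta\ge1$ and $y\ge\rho$. The payoff ordering adds two constraints:
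$$\kappa(3-2n)<1,\qquad n+3\rho>\tfrac12 .\tag{5}$$
The first restates $\tau(P-S+\delta)=\frac12-a(2-n)>0$. For the second, $\tau(R-P)=r-\tau(P-S+\delta)>0$ gives $w>\frac{2-n}{1+\kappa}-\frac12$. With (3), $\beta\le1$ and $\kappa\le\rho$, this yields
$$\frac{1+\rho n}{1-\rho}>\frac{2-n}{1+\rho}-\frac12 .$$
Equivalently, $(1-2n)(1+\rho^2)<6\rho$, which implies the second constraint.

*Step 2: the last term of (2).* We claim that
$$AE_1-bE_2\le A[(1-3\kappa)\rho+6Ku]+\begin{cases}2Kub,&b\ge0,\\4K|b|,&b<0.\end{cases}\tag{6}$$
Writing $y=\rho+(y-\rho)$ in $E_1$ gives
$$E_1\le(1-3\kappa)\rho+u[6-2\rho-3\kappa\rho+\kappa^2(2-9\rho)]-4\kappa(y-\rho).$$
The coefficient of $u$ decreases in $\rho$. At $\rho=\kappa$ it equals $6K-\kappa(2-5\kappa+9\kappa^2)\le6K$.

If $b\ge0$, then (6) follows from $E_2\ge-2Ku$.

If $b<0$, then $n<2/5$, so $\kappa<5/11$ by (5). Hence $\kappa^2[4+\rho(3-4\rho)]\le5\kappa^2\le3\rho$, and
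$$E_2\le4-3\rho+\kappa^2\rho(3-4\rho)+4\kappa^2(y-\rho)\le4K+4\kappa^2(y-\rho).$$
Because $|b|\le2y\le A/2$, the terms in $y-\rho$ make a nonpositive contribution to $AE_1+|b|E_2$. This proves (6).

*Step 3: the case $n\ge1/3$.* We use $\Omega\ge A^2$ and $A\ge4(1+\rho)$.

If $b\ge0$, then $b/\Omega\le(5n-2)/64<1/8$. If $b<0$, then $|b|=u(2/n-5)\le u$. In both cases, (6) and $1-3\kappa\le K$ give
$$\frac{AE_1-bE_2}\Omega\le K\left[\frac{\rho}{4(1+\rho)}+\frac{7u}4\right].$$
The function $\frac3{64}(5n-2)^+-\frac{2n}{2-n}$ decreases in $n$ and equals $-\frac25$ at $n=\frac13$. Hence
$$\frac{3(A+b)}\Omega-\frac{2n}{2-n}\le\frac3{4(1+\rho)}-\frac25=\frac{7-8\rho}{20(1+\rho)} .$$
Let $H=(7-8\rho)^+/[20(1-\rho)^2]$. Since $g\le(1+\kappa)(1+\rho)$ and $1-\rho\le1-\kappa$, we obtain
$$\frac\Lambda{(1-\rho)K}\ge\rho\left[1-\frac1{4(1+\rho)}-H\right]+u\left[\frac54-H\right].$$
We always have $H\le4/5$, because $16(1-\rho)^2-(7-8\rho)=(3-4\rho)^2$. For $\rho\le1/4$ we have $H\le28/45<3/4$. So both brackets are positive, and $\Lambda>0$.

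*Step 4: the case $n<1/3$; a polynomial lower bound.* Now $b<0$, and $\kappa<3/7$ by (5). For fixed $\kappa$, eliminating $\theta$ gives
$$\eta(1-\rho)=\frac{1-\rho}2+\frac{\log(1/\kappa)}2\int_0^1\rho^t\,dt .$$
This is concave in $\rho\in[\kappa,1]$. It equals $1-\kappa$ at $\rho=\kappa$. At $\rho=1$ it equals $\frac12\log(1/\kappa)$, which is at least $\frac23(1-\kappa)$ for $\kappa\le3/7$. Comparing with the chord,
$$\eta(1-\rho)K\ \ge\ \Phi:=\frac{K(3-\rho-2\kappa)}3\ \ge\ (1-\rho)K .$$
Using (6) and $2n/(2-n)\ge n$, we get
$$\Lambda\Omega\ge\Phi\,[(\rho+3u)\Omega-6uA-4|b|]+g(\rho+u)[n\Omega-3(A+b)]-(1-\rho)(1-3\kappa)\rho A .$$
Here $\Omega=16+y(12+16y+25n+4/n)$. Expanding, and discarding only nonnegative terms,
$$
\begin{aligned}
(\rho+3u)\Omega-6uA-4|b|&\ge\rho\Omega+u(44+12y+48y^2)+12y^2-8y,\\
(\rho+u)[n\Omega-3(A+b)]&\ge\rho n(16-3y+16y^2)-(\rho+u)(12+2y).
\end{aligned}
$$
Put $\Gamma=g/\Phi$ and $\chi=(1-\rho)(1-3\kappa)/\Phi\le1$. Since $y=\rho/\beta$ and $u=n\rho/\beta$,
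$$\frac{\Lambda\Omega}{\rho\Phi}\ge16-4\chi-\Gamma(12-16n)+\frac{B(y)}\beta,\tag{7}$$
where
$$
\begin{aligned}
B(y)={}&\rho\,[12+16y+25n+4/n+\Gamma n(16y-3)-2\Gamma-4\chi]\\
&+n\,[44+12y+48y^2-\Gamma(12+2y)]+12y-8 .
\end{aligned}
$$

*Step 5: reduction to $\beta=1$.* The ratio $\Gamma$ increases in $\kappa$. At $\kappa=\rho\le3/7$ it equals $(1+\rho^2)/(1-\rho)^2$. At $\kappa=3/7\le\rho$ it equals $21(7+3\rho)/[4(15-7\rho)]$. Both expressions are convex in $\rho$. The values at $\rho=0,\frac37,1$ are $1,\frac{29}8,\frac{105}{16}$, so
$$\Gamma\le1+25\rho/4 .$$
In particular $B'(y)\ge12-2\Gamma n>0$, and therefore
$$B(y)\ge B(\rho)=\frac{4\rho}n+n[44+37\rho+48\rho^2-\Gamma(12+5\rho-16\rho^2)]+\rho(24+16\rho-2\Gamma-4\chi)-8 .$$
The factor $24+16\rho-2\Gamma-4\chi$ is at least $18$. The square bracket is at least $32-43\rho+\frac{131}4\rho^2+100\rho^3$. This convex cubic exceeds $23$, as its tangent at $\rho=0.3$ shows. Using $\rho>(\frac12-n)/3$ from (5),
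$$B(\rho)\ge\rho\Big(\frac4n+18\Big)+23n-8>\frac2{3n}+17n-\frac{19}3\ge2\sqrt{34/3}-\frac{19}3>0 .$$
We may therefore replace $B(y)/\beta$ by $B(\rho)$ in (7). This gives $\Lambda\Omega/\rho\ge f$, where
$$
\begin{aligned}
f={}&\Phi\Big[8+24\rho+16\rho^2+\frac{4\rho}n+n(44+37\rho+48\rho^2)\Big]\\
&-g\,[12+2\rho-n(4-5\rho+16\rho^2)]-4(1-\rho^2)(1-3\kappa).
\end{aligned}
$$

*Step 6: positivity of $f$.* The two square brackets in $f$ are at least $8$ and $9$, respectively. Also $\partial_\kappa\Phi<-1/2$ and $\partial_\kappa g\ge1$. Hence $\partial_\kappa f<-4-9+12<0$, and it suffices to take $\kappa=\min\{\rho,3/7\}$. In both cases below we use $4/n\ge56-196n$.

If $\kappa=\rho\le3/7$, then $f/(1+\rho)\ge f_0+nf_1$, with
$$
\begin{aligned}
f_0&=-8+78\rho-160\rho^2+46\rho^3+16\rho^4,\\
f_1&=48-252\rho+430\rho^2-260\rho^3+64\rho^4 .
\end{aligned}
$$
On $[0,3/7]$ the polynomial $f_1$ is convex and $f_1'(3/7)<0$, so it is decreasing. Moreover $f_1(3/7)>0.6$ and $f_1(1/6)>16$. The polynomial $f_0$ is concave there, with $f_0(1/6)>0.7$ and $f_0(3/7)>0.2$. This settles $\rho\in[1/6,3/7]$. For $\rho<1/6$, (5) gives
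$$f_0+nf_1>f_0+16(\tfrac12-3\rho)\ge30\rho-160\rho^2>0 .$$

If $\kappa=3/7\le\rho$, then $\frac{1029}{10}f\ge f_2+nf_3$, with
$$
\begin{aligned}
f_2&=-1167+3526\rho-1523\rho^2-448\rho^3,\\
f_3&=3228-11255\rho+9369\rho^2-336\rho^3 .
\end{aligned}
$$
The polynomial $f_2$ is concave on $[3/7,1]$, with $f_2(3/7)>29$ and $f_2(1)=388$. Also
$$3f_2+f_3\ge-273-677\rho+3120\rho^2,$$
and the right side is positive at $\rho=3/7$ and increasing thereafter. So $f_2+nf_3$ is positive at $n=0$ and at $n=1/3$, and hence in between.

Thus $\Lambda>0$ in all cases. Since $\Psi'>0$, the Hopf bifurcation is nondegenerate and subcritical. ∎

### A.4. Local Estimates and Proof of Theorem 1(b)

Write $\xi=\bar Q-\bar Q^*(\delta)$. In this subsection, dots denote right derivatives along the flow with $\delta$ held fixed. The field is Lipschitz and $\dot v=0$ when $v=0$. Hence there is a constant $L_0$ such that
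$$|\dot v|\le L_0|v|\qquad\text{on }\mathcal K,\text{ for all }\delta\in[0,S].\tag{8}$$

**Lemma 2.** *Let $0<\theta\le1$, and let $\delta_c$ satisfy Assumption 1 and $\Psi(\delta_c)=0$. There are positive constants $h,\varrho,\ell,M$ and $k_1\le1\le k_2$, and functions $N_+,N_-,N_0$ of $(\mathbf Q,\delta)$, with the properties below. The functions are defined for $\mathbf Q\in\mathcal K$ with $0<|v|\le\varrho$ and for $\delta\in[0,\delta_c]$, with $\delta\ge\delta_c-h$ in the case of $N_0$.*

*(i) Each function differs from $\log|v|$ by a bounded amount, is uniformly Lipschitz in $\delta$, and has bounded time derivative.*

*(ii) Whenever $|\xi|\le\varrho$,*
$$\dot N_+\le-k_1\lambda+M|v|^2,\qquad\dot N_-\ge-k_2\lambda-M|v|^2,\qquad\dot N_0\ge-\lambda+\ell|v|^2 .$$

*In the underdamped case, $k_1=k_2=1$.*

*Proof.* Exchanging the firms shows that $\dot\xi$ is even in $v$ and $\dot v$ is odd in $v$. Near the fixed points, uniformly in $\delta$,
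$$\dot\xi=H_+\xi+O(|\xi|^2+|v|^2),\qquad\dot v=H_-v+O\big((|\xi|+|v|^2)|v|\big).$$
The Lyapunov equation for $H_+$ gives a norm $\|\cdot\|_+$, smooth in $\delta$, with $\frac d{dt}\|\xi\|_+\le-c|\xi|+C|v|^2$ locally.

Next we choose a norm for $v$. Where $H_-$ has nonreal eigenvalues $-\lambda\pm\mathrm i\omega$, put $J=H_-+\lambda I$ and $\Sigma=\omega^2I+J^\top J$. Since $J^2=-\omega^2I$, we have $H_-^\top\Sigma+\Sigma H_-=-2\lambda\Sigma$. This covers a neighborhood of $\delta_c$, and all of $[0,\delta_c]$ in the underdamped case.

Away from $\delta_c$, the matrix $H_-$ is stable and $\lambda$ is bounded away from zero. There we may solve $H_-^\top\Sigma+\Sigma H_-=-I$ instead. A partition of unity gives a smooth positive definite $\Sigma(\delta)$ with
$$-2k_2\lambda\Sigma\preceq H_-^\top\Sigma+\Sigma H_-\preceq-2k_1\lambda\Sigma .$$
Set
$$N_\pm=\tfrac12\log(v^\top\Sigma v)\pm M_1\|\xi\|_+ .$$
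For $M_1$ large, the last term absorbs the $O(|\xi|)$ error in the derivative of the logarithm. This gives the first two inequalities in (ii).

For $N_0$, take $\delta$ near $\delta_c$. Neither $0$ nor $\pm2\mathrm i\omega$ is an eigenvalue of $H_+$. So there is a quadratic map $\phi_\delta$, smooth in $\delta$, such that $\zeta=\xi-\phi_\delta(v)$ satisfies
$$\dot\zeta=H_+\zeta+O(|\zeta|^2+|v|^4).$$
In these coordinates, $\dot v$ equals $H_-v$, plus a cubic in $v$, plus $O(|\zeta||v|+|v|^5)$. Pass to a complex eigencoordinate and remove the nonresonant cubic terms by a polynomial change of variable $z=z(v,\delta)$. This yields
$$\dot z=(-\lambda+\mathrm i\omega)z+c(\delta)z|z|^2+O(|\zeta||z|+|z|^5).$$
By Theorem 1(a), $\operatorname{Re}c(\delta_c)>0$. For small $h$ there is therefore $\ell>0$ such that, locally,
$$\frac d{dt}\log|z|\ge-\lambda+2\ell|v|^2-C(|\zeta|+|v|^4),\qquad\frac d{dt}\|\zeta\|_+\le-c|\zeta|+C|v|^4 .$$
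Take $N_0=\log|z|-M_2\|\zeta\|_+$ with $M_2$ large, and then take $\varrho$ small. This gives the third inequality. Property (i) follows from the construction, the compactness of $\mathcal K$, and (8). ∎

*Proof of Theorem 1(b).* Symmetric trajectories converge by Lemma 1. Any convergent trajectory tends to the unique fixed point. It therefore suffices to show that no asymmetric trajectory eventually remains in some fixed small neighborhood of $\mathbf Q^*(\delta)$. This also proves instability.

If $\Psi>0$, both eigenvalues of $H_-$ have positive real part. A suitable norm of $v$ then grows exponentially in a small neighborhood of the fixed point, so the trajectory cannot remain there.

If $\Psi=0$, Lemma 2 gives $\dot N_0\ge\ell|v|^2$ in such a neighborhood. Along a trajectory remaining there, $N_0$ is nondecreasing, so $|v|$ is bounded away from zero. Then $N_0\to\infty$, although $N_0$ is bounded above. This is a contradiction. ∎

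### A.5. Proof of Theorem 2

Below, $C$ denotes constants that do not depend on the schedule or the trajectory, and $\xi(t)=\bar Q(t)-\bar Q^*(\delta_t)$. We take $h<\delta_c$ in Lemma 2.

*Step 1: the mean tracks the fixed point.* We claim that for every $\varrho>0$ there are $t_0,h_0,r_0>0$ such that
$$\delta_t-\delta_{t-t_0}\le h_0\ \text{ and }\ |v|\le r_0\text{ on }[t-t_0,t]\quad\Longrightarrow\quad|\xi(t)|\le\varrho .\tag{9}$$
The matrices $H_+$ are uniformly stable on $[0,\delta_c]$. Together with Lemma 1 and compactness, this gives a time $t_0$ at which the mean of every symmetric trajectory in $\mathcal K$ is within $\varrho/2$ of its limit, for every fixed $\delta\in[0,\delta_c]$.

Compare $\bar Q$ on $[t-t_0,t]$ with the symmetric trajectory that starts from $\bar Q(t-t_0)$ at the fixed level $\delta_t$. By Gronwall's inequality they differ by at most $C(h_0+r_0)$. This proves (9).

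Now fix $\varrho$ from Lemma 2. Decrease $r_0$ so that $r_0\le\varrho$ and $Mr_0^2\le k_1\lambda(\delta_c-h)/2$. Call $t$ *exceptional* if $t<t_0$ or $\delta_t-\delta_{t-t_0}>h_0$. Monotonicity gives
$$\int_{t_0}^\infty(\delta_t-\delta_{t-t_0})\,dt\le t_0\delta_c .$$
Hence the exceptional times have measure at most $t_0(1+\delta_c/h_0)$, whatever the schedule.

*Step 2: two-sided amplitude estimates.* Suppose $0<|v|\le r_0$ on $[0,t]$. We claim that for $0\le s\le t$,
$$\log\frac{|v(t)|}{|v(s)|}\le-k_1[\mathcal D(t)-\mathcal D(s)]+M\int_s^t|v|^2+C,\tag{10}$$
$$\log\frac{|v(t)|}{|v(s)|}\ge-k_2[\mathcal D(t)-\mathcal D(s)]+\ell\int_s^t|v|^2-C .\tag{11}$$

To prove (10), integrate $N_+$ along the trajectory. At nonexceptional times, (9) allows us to use Lemma 2(ii). By Lemma 2(i), the exceptional times contribute a bounded error. So does the motion of $\delta_t$, including its jumps, because its total variation is at most $\delta_c$.

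For (11), split time according to whether $\delta_t<\delta_c-h$. On the initial interval where this holds, (10) and the choice of $r_0$ show that $|v|$ decays at a uniform exponential rate. Hence $\int|v|^2\le C$ over that interval. Integrating $N_-$ there gives (11), with the terms in $\int|v|^2$ absorbed into $C$. On the remaining interval, integrate $N_0$ and use $k_2\ge1$. Adding the two estimates proves (11).

*Step 3: proof of (a).* Symmetric trajectories converge by Lemma 1, so let $v(0)\ne0$. Since $\mathcal I_{k_1}\ge1/(2k_1\lambda(0))$, the hypothesis gives $|v(0)|^2\le2k_1\lambda(0)c_*$. For small $c_*$, this implies $|v(0)|<r_0$.

As long as $|v|\le r_0$ and $\int_0^t|v|^2\le1$, (10) gives
$$|v(t)|\le e^{M+C}|v(0)|e^{-k_1\mathcal D(t)} .$$
For $c_*$ small enough, this implies $|v(t)|\le r_0/2$ and $\int_0^t|v|^2\le e^{2(M+C)}c_*\le1/2$. By continuity, these bounds hold for all time.

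Since $\lambda(\delta^*)>0$, we have $\mathcal D(t)\to\infty$, so $v\to0$. The schedule is eventually constant, so (9), applied with arbitrarily small $\varrho$, gives $\xi\to0$.

*Step 4: trajectories that stay close to symmetry.* Suppose $0<|v|\le r_0$ for all time. Fix $s$ and put $e(t)=\int_s^t|v|^2$. By (11),
$$\dot e(t)\,\exp(-2\ell e(t))\ge\exp(-2C)\,|v(s)|^2\exp\big(-2k_2[\mathcal D(t)-\mathcal D(s)]\big).$$
The integral of the left side over $[s,\infty)$ is at most $1/(2\ell)$. Because $\lambda(\delta_t)$ is nonincreasing in $t$, we have $\mathcal D(s+t)-\mathcal D(s)\le\mathcal D(t)$. Therefore
$$|v(s)|^2\,\mathcal I_{k_2}\le C_0:=\frac{\exp(2C)}{2\ell}\qquad\text{for all }s\ge0 .\tag{12}$$

*Step 5: proof of (b).* Choose
$$C_*>C_0\max\Big\{1,\ \max_{\mathcal K}|v|^2/r_0^2\Big\}.$$
The hypothesis of (b) then implies $C_0/\mathcal I_{k_2}<r_0^2$.

Let $\mathcal S$ be the set of initial states in $\mathcal K$ whose trajectories satisfy $|v|\le r_0$ for all time and converge to $\mathbf Q^*(\delta^*)$. By (12), these trajectories satisfy $\sup_t|v(t)|<r_0$. Continuous dependence on initial states and the asymptotic stability of $\mathbf Q^*(\delta^*)$ therefore make $\mathcal S$ open in $\mathcal K$.

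The set $\mathcal S$ contains every symmetric state of $\mathcal K$. By (12), it contains no state with $|v|^2\mathcal I_{k_2}\ge C_*$. The given connected set must thus contain a point of the boundary of $\mathcal S$ relative to $\mathcal K$.

By continuous dependence, the trajectory from that point satisfies $|v|\le r_0$ for all time. The point is not in $\mathcal S$, so its trajectory does not converge to $\mathbf Q^*(\delta^*)$. There is no other fixed point, so it does not converge at all. ∎

### A.6. Proof of Corollary 1

Choose $\mathcal K\supset\mathcal K_0$, and let $d=\max_{\mathcal K_0}|v|>0$. Recall that $\lambda(\delta^*)$ lies between two positive multiples of $\mu$.

*Lower bounds.* Consider any measurable path that equals $\delta^*$ from time $\mathcal T$ on. The image of $\mathcal K_0$ at time $\mathcal T$ is connected and contains a symmetric state. By (8), it also contains a state with $|v|\ge de^{-L_0\mathcal T}$. Apply Theorem 2(b) from time $\mathcal T$ with the constant schedule $\delta^*$. Safety requires
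$$\frac{d^2e^{-2L_0\mathcal T}}{2k_2\lambda(\delta^*)}<C_* .$$
This gives the lower bound in (a).

In the underdamped case, every schedule satisfies $\mathcal I_1\ge e^{-2\mathcal D(\mathcal T)}/(2\lambda(\delta^*))$. By Theorem 2(b), safety requires
$$2\mathcal D(\mathcal T)\ge\log(1/\mu)-C.$$
For any schedule, $\mathcal D(\mathcal T)\le\lambda(0)\mathcal T$, which gives the lower bound in (b). For a linear ramp, $\mathcal D(\mathcal T)\le\bar\lambda\mathcal T\delta_c/\delta^*=\bar\lambda\mathcal T+O(\mu\mathcal T)$, which gives the lower bound in (c).

*Upper bounds.* Let $\lambda_1>0$ be the average of $\lambda$ over $[\delta_c/2,\delta_c]$. Choose $d_0>0$ with $d_0^2/(2k_1\lambda_1)\le c_*/2$. Since $\mathcal K_0$ is a compact subset of the basin, there is a time $t_1$ at which the flow with $\delta=0$ has carried it into $\{|v|\le d_0/2\}$.

For a linear ramp with $\mathcal T$ large, continuous dependence gives $|v(t_1)|\le d_0$, and $\delta_{t_1}\le\delta_c/2$. Monotonicity of $\lambda$ gives
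$$\mathcal D(t)-\mathcal D(t_1)\ge\lambda_1(t-t_1)\quad\text{for }t_1\le t\le\mathcal T,\qquad\mathcal D(\mathcal T)-\mathcal D(t_1)\ge\bar\lambda\mathcal T-\lambda(0)t_1 .$$
The schedule restarted at $t_1$ therefore has
$$\mathcal I_{k_1}\le\frac1{2k_1\lambda_1}+\frac{C}{\mu}\,e^{-2k_1\bar\lambda\mathcal T}.$$
By Theorem 2(a), the ramp is safe once $2k_1\bar\lambda\mathcal T\ge\log(1/\mu)+C$. This proves the upper bounds in (a) and (c).

Finally, in the underdamped case, hold $\delta=0$ until time $\mathcal T\ge t_1$ and then jump to $\delta^*$. Restarted at $t_1$, this schedule has
$$\mathcal I_1\le\frac1{2\lambda(0)}+\frac{e^{-2\lambda(0)(\mathcal T-t_1)}}{2\lambda(\delta^*)} .$$
Since $\lambda(0)\ge\lambda_1$, Theorem 2(a) shows that it is safe once $2\lambda(0)\mathcal T\ge\log(1/\mu)+C$. This proves the upper bound in (b). ∎
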